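\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xave}{x_{\mathrm{ave}}}

\begin{document}
\title{A Short Analysis of Multiscale Gossip\\ on Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the message complexity
theorem of Tsianos and Rabbat for multiscale gossip. Consider a random
geometric graph with $n$ nodes and radius $\sqrt{c\log n/n}$, where $c$ is a
large enough constant. We show that, with high probability, the scheme with
$k$ levels sends
$O\big((n+n^{1+(2/3)^{k-1}}/\log n)\log\epsilon^{-1}\big)$ messages when each
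of its gossip calls is run to accuracy $\epsilon\le1/2$. This one estimate
contains both cases of the original theorem. At the depth
$k=\Theta(\log\log n)$ chosen by Tsianos and Rabbat it is
$O(n\log\epsilon^{-1})$, which improves their bound by a factor $\log\log n$.
The proof counts nodes at one scale only and treats all gossip calls by the
same Cauchy--Schwarz argument. For large $n$, their bound on the final error
then follows from a brief induction that allows unequal and empty cells.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Radio transmissions account for much of the energy spent by a wireless sensor
network, so in-network algorithms are commonly judged by how many they need.
The basic test problem is distributed averaging. Each of $n$ nodes holds a
number $x_v$, and all of them must estimate $\xave=\frac1n\sum_vx_v$.
Randomized gossip solves it by letting random pairs of neighbors average their
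values. On a random geometric graph this takes almost $n^2$
messages~\cite{boyd}.

Multiscale gossip, introduced by Tsianos and Rabbat~\cite{TR,TRconf}, is much
cheaper. It splits a region with $N$ nodes into about $N^{1/3}$ cells, repeats
the split to obtain $k$ levels, and gossips from the finest level upward. The
main theorem of~\cite{TR} concerns the cost when every gossip call has
accuracy $\epsilon$. It gives
$O\big(((k-1)n+n^{1+(2/3)^{k-1}})\log\epsilon^{-1}\big)$ messages for fixed
$k$, and $O(n\log\log n\log\epsilon^{-1})$ messages for a suitable
$k=\Theta(\log\log n)$.

The proof in~\cite{TR} follows the number of nodes per cell through all the
scales, quotes a convergence bound for gossip, and argues the two cases
separately. In the second case it needs every finest cell to hold at least two
and at most a constant number of nodes. That step fails as written, because a
cell of bounded expected population is empty with probability bounded away
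from zero.

Our contribution is a proof that does without this bookkeeping. Above the
finest level, the cost depends on the side lengths of the cells and not on
their populations. A finest cell that is small compared with the radio range
is a clique, so its cost is linear in its population, and the populations add
up to exactly $n$. Concentration is therefore needed only once, at the scale
of the radio range. Moreover, every graph on which the scheme gossips is a
square array of cliques, and one short lemma covers all such graphs. For a
large enough radius constant, as assumed in~\cite{TR}, this gives a single
bound for all $k$ that implies both cases. The only outside result used, apart
from elementary inequalities, is the Chernoff bound.

Section~\ref{sec:background} fixes the model and reviews earlier work, and
Section~\ref{sec:scheme} recalls the scheme. The theorems are stated in
Section~\ref{sec:results} and proved in Section~\ref{sec:analysis}.
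Section~\ref{sec:future} discusses their scope.

\section{Background and Problem Definition}
\label{sec:background}

The network $G$ has $n$ nodes placed independently and uniformly in the unit
square. Two nodes are adjacent if their distance is at most
$r=\sqrt{c\log n/n}$. Logarithms are natural, $\norm{\cdot}$ is the Euclidean
norm, and implied constants depend only on $c$. \emph{With high probability}
means with probability tending to one as $n\to\infty$. Distant nodes
communicate by \emph{greedy geographic routing}, in which the holder of a
packet passes it to the neighbor nearest the destination.

A \emph{call} of randomized gossip takes a graph $H$ and an input vector $z$
on its vertices, and performs a prescribed number of independent
\emph{exchanges}. In an exchange, a uniformly random vertex picks a uniformly
random neighbor, and both adopt the mean of their two values. Let $\bar z$ be
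the mean of the input and $z^*$ the final vector. The call \emph{succeeds} if
\begin{equation}\label{eq:success}
 \norm{z^*-\bar z\one}\le\epsilon\norm{z}.
\end{equation}
It is \emph{$\epsilon$-accurate} if, for every input, it succeeds with
probability at least $1-\epsilon$. A call on at most one vertex needs no
exchanges. The \emph{communication cost} is the number of single-hop
transmissions spent on exchanges and on spreading the final result. As
in~\cite[Theorem~1]{TR}, setting up the hierarchy is not counted.

Boyd, Ghosh, Prabhakar, and Shah~\cite{boyd} bounded the length of an
$\epsilon$-accurate call, from above and below, in terms of a spectral gap.
Dimakis, Sarwate, and Wainwright~\cite{dimakis} combined gossip with greedy
routing and lowered the cost on $G$ to roughly $n^{3/2}$.
Narayanan~\cite{narayanan} reached $n^{1+o(1)}$ with a hierarchy of depth
$O(\log\log n)$ and non-convex updates. B\'en\'ezit, Dimakis, Thiran, and
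Vetterli~\cite{benezit} obtained $O(n\log\epsilon^{-1})$ on the torus by
averaging along entire routes. Nokleby, Bajwa, Calderbank, and
Aazhang~\cite{nokleby} studied a related hierarchy with adjustable transmit
power. They remark, without giving the analysis, that multiscale gossip
performs much like path averaging in their model.

Our tools are standard. Tiling the square at the scale of $r$ is a familiar
device~\cite{avin,dimakis,benezit}, and the routing estimate is essentially
that of~\cite{dimakis}. Lemma~\ref{lem:gossip} joins the second-moment
argument of~\cite{boyd} (see also~\cite{aldous}) to the path method of
Diaconis and Stroock~\cite{DS}. That combination was applied to gossip
in~\cite{benezit}. From~\cite{TR} we take the scheme itself, the count of a
level's cost as cells times exchanges times hops, and the idea of bounding a
representative's value by the largest input below it. We use none of the
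lemmas or theorems of these papers.

\section{Multiscale Gossip}
\label{sec:scheme}

We recall the scheme of~\cite{TR} with subdivision constant $2/3$, making
rounding and empty cells explicit. A cell at level $j$ is a square of side
$s_j$ and expected population $N_j=ns_j^2$. Level $1$ is the unit square. For
$j<k$, a level-$j$ cell is cut into $m_j\times m_j$ equal \emph{children},
where
\[
 m_j=\lceil N_j^{1/6}\rceil,\qquad s_{j+1}=s_j/m_j .
\]
The cells at level $k$ are the \emph{leaves}. Since $N_{j+1}\le N_j^{2/3}$,
\begin{equation}\label{eq:size}
 N_j\le n^{(2/3)^{j-1}}.
\end{equation}
Once $N_j\le1$ we have $m_j=1$, and further levels change neither the leaves
nor the computation. We discard such levels. Then, for every $j<k$,
\begin{equation}\label{eq:round}
 N_j>1,\qquad 2\le m_j\le2N_j^{1/6},\qquad
 \tfrac14N_j^{2/3}\le N_{j+1}\le\tfrac14N_j .
\end{equation}
In particular $N_k>1/4$. If $k\ge3$ then $N_{k-2}>4$, so \eqref{eq:size} gives
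$k=O(\log\log n)$.

\begin{algorithm}
\caption{Multiscale gossip~\cite{TR}}
\label{alg:msg}
\begin{algorithmic}[1]
\STATE In each leaf $B$, call randomized gossip on the subgraph of $G$ induced
by its $n_B$ nodes.
\STATE Choose one of these nodes to represent $B$, and multiply its value by
$n_B/N_k$.
\FOR{$j=k-1,\dots,1$ and each level-$j$ cell $C$}
\STATE Call randomized gossip on the $m_j\times m_j$ grid formed by the
representatives of the children of $C$, routing each exchange greedily.
\STATE Choose one vertex of this grid, with its value, to represent $C$.
\ENDFOR
\STATE Each level-$2$ representative spreads its final value to all nodes in
its cell.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:msg} lists the steps. Representatives may be chosen by any
rule. An empty leaf has value $0$ and is represented by the node nearest its
center. A node that represents several cells keeps a separate value for each.
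If $k=1$, only the first line is run. Each call is given the least number of
exchanges that makes it $\epsilon$-accurate. The explicit number in
Lemma~\ref{lem:gossip} below serves equally well.

\section{Main Results}
\label{sec:results}

In both theorems $c$ is a sufficiently large constant ($c\ge432$ will do),
$0<\epsilon\le1/2$, and $k\ge1$. Both $\epsilon$ and $k$ may depend on $n$.

\begin{thm}\label{th:cost}
With high probability over $G$, multiscale gossip with $k$ levels and
$\epsilon$-accurate calls has communication cost
\begin{equation}\label{eq:main}
 O\left(\Big(n+\frac{n^{1+(2/3)^{k-1}}}{\log n}\Big)\log\epsilon^{-1}\right).
\end{equation}
In particular:
\begin{enumerate}
\item For fixed $k$, the cost is
$O\big(((k-1)n+n^{1+(2/3)^{k-1}})\log\epsilon^{-1}\big)$.
\item If $k=\Theta(\log\log n)$ is chosen so that
$n^{(2/3)^{k-1}}=O(\log n)$, the cost is $O(n\log\epsilon^{-1})$.
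\end{enumerate}
\end{thm}

This contains Theorem~1 of~\cite{TR}. The proof of its second case chooses $k$
so that $n^{(2/3)^{k-1}}$ is bounded, and item~2 covers that choice. Some
condition on the constant in $\Theta(\log\log n)$ is necessary, as
Section~\ref{sec:depth} shows.

As in~\cite{TR}, $\epsilon$ is the accuracy of a single call. The second
theorem bounds the error of the vector $x_{\mathrm{final}}$ of final
estimates.

\begin{thm}\label{th:error}
With high probability, $G$ has the following property. For every initial
vector $x$, with probability at least $(1-\epsilon)^g$, where $g$ is the
number of calls,
\[
 \norm{x_{\mathrm{final}}-\xave\one}
 \le O(\sqrt n\,\log n\,\log\log n)\,\epsilon\norm{x}.
\]
For large $n$ this is at most $n\epsilon\norm{x}$, the bound
in~\cite[Theorem~2]{TR}.
\end{thm}

By \eqref{eq:round}, $g\le\sum_jn/N_j<6n$. Take $\epsilon=\delta/(6n)$ with
$0<\delta<1$, and $k$ as in item~2. The final relative error is then at most
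$\delta$ with probability at least $1-\delta$, at a cost of
$O(n\log(n/\delta))$.

The value $c=3$ is offered in~\cite{TR} as an example of a large enough
constant. The appendix, which the proofs below do not use, extends both
theorems to every constant $c\ge3$.

\section{Analysis}
\label{sec:analysis}

\subsection{Proof of Theorem~\ref{th:cost}}

For $t,t'\in\{1,\dots,m\}^2$, write $t\sim t'$ if they are equal or adjacent
in the grid. Let $b\ge1$. A graph is an \emph{$(m,b)$-array} with constant $K$
if its vertices are partitioned into groups $Q_t$, each of size at least $b$,
such that
\begin{itemize}
\item $Q_t\cup Q_{t'}$ is a clique whenever $t\sim t'$, and
\item each vertex and its neighbors number at most $Kb$.
\end{itemize}
An array is connected, and each of its groups has at most $Kb$ vertices. The
$m\times m$ grid is an $(m,1)$-array with $K=5$. A clique on $p$ vertices is a
$(1,p)$-array with $K=1$.

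\begin{lem}\label{lem:gossip}
On an $(m,b)$-array, a call with $\lceil6K^3bm^4\log\epsilon^{-1}\rceil$
exchanges is $\epsilon$-accurate.
\end{lem}

\begin{proof}
Let the graph have $p$ vertices, and let $z$ be the current vector. Put
$\Phi=\norm{z-\bar z\one}^2$, and let $D$ be the sum of $(z_u-z_v)^2$ over
ordered pairs of adjacent vertices. Let $d(t,t')$ be the mean of $(z_u-z_v)^2$
over $(u,v)\in Q_t\times Q_{t'}$.

Walk from $t$ to $t'$ along the row of $t$ and then along the column of $t'$.
If $t=t'$, take one stationary step. This gives
$t=t_0\sim\dots\sim t_L=t'$ with $1\le L\le2m$. Pick independent uniform
vertices $u_i\in Q_{t_i}$, write $z_{u_0}-z_{u_L}$ as a telescoping sum, apply
Cauchy--Schwarz, and take expectations. The result is
$d(t,t')\le2m\sum_id(t_{i-1},t_i)$. Any given step occurs in at most $m^3$
walks, because it determines the row of $t$ or the column of $t'$. Summing
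over ordered pairs,
\begin{equation}\label{eq:paths}
 2p\Phi=\sum_{u,v}(z_u-z_v)^2
 \le(Kb)^2\sum_{t,t'}d(t,t')
 \le2m^4(Kb)^2\sum_{t\sim t'}d(t,t')
 \le2K^2m^4D .
\end{equation}

An exchange between $u$ and $v$ preserves $\bar z$ and lowers $\Phi$ by
$(z_u-z_v)^2/2$. Each ordered adjacent pair is chosen with probability at
least $1/(pKb)$. The expected drop is therefore at least
$D/(2pKb)\ge\Phi/(2K^3bm^4)$. After the stated number of exchanges, $\E\Phi$
is at most $\epsilon^3$ times the squared norm of the input. By Markov's
inequality, \eqref{eq:success} fails with probability at most $\epsilon$.
\end{proof}

The next lemma is the only place where the randomness of $G$ enters.

\begin{lem}\label{lem:geometry}
With high probability, the following hold.
\begin{enumerate}
\item[(a)] Every cell induces either a clique on $O(nr^2)$ nodes or an
$(m,b)$-array with $m=O(s/r)$, $b=O(nr^2)$ and $K=O(1)$, where $s$ is its
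side.
\item[(b)] Every point of the unit square is within $r$ of a node, and greedy
routing joins any two nodes at distance $\rho$ in $O(1+\rho/r)$ hops.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\sigma$ be the smallest of the sides $s_1,\dots,s_k$ that is at least
$r/3$. Cut the unit square into square tiles of side
$\ell=\sigma/\lceil3\sigma/r\rceil\in[r/6,r/3]$. The population $X$ of a tile
is binomial with mean $\mu=n\ell^2\ge12\log n$. The Chernoff
bound~\cite[Ch.~4]{MU} gives
$\Pr(\abs{X-\mu}>\mu/2)\le2e^{-\mu/12}\le2/n$. There are $n/\mu=o(n)$ tiles,
so with high probability each holds between $\mu/2$ and $3\mu/2$ nodes.

(a) A disc of radius $r$ meets $O(1)$ tiles, so it contains $O(\mu)$ nodes.
Hence a cell of side less than $r/3$ is a clique on $O(\mu)$ nodes. Any other
cell is a union of tiles. Two adjacent tiles together have diameter
$\sqrt5\,\ell<r$, so such a cell induces an $(s/\ell,\mu/2)$-array.

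(b) Every point is within $\sqrt2\,\ell<0.48r$ of a node. If a packet is
farther than $r$ from its destination, apply this to the point $r/2$ ahead of
it on the straight line. We obtain a neighbor that is at least $0.02r$ closer
to the destination, and the greedy choice gains at least as much.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cost}]
Assume the conclusions of Lemma~\ref{lem:geometry}. We count in units of
$O(\log\epsilon^{-1})$ transmissions.

A level $j<k$ makes $s_j^{-2}$ calls on $(m_j,1)$-arrays. Each representative
is within $r$ of its cell, so an exchange takes $O(1+s_j/(m_jr))$ hops. By
Lemma~\ref{lem:gossip} and $m_j\le2N_j^{1/6}$, the level costs at most
\begin{equation}\label{eq:level}
 \frac1{s_j^2}\cdot m_j^4\cdot\Big(1+\frac{s_j}{m_jr}\Big)
 \le\frac{16\,n}{N_j^{1/3}}+\frac{8\,n}{\sqrt{c\log n}} .
\end{equation}
By \eqref{eq:round}, $\sum_{j<k}N_j^{-1/3}\le\sum_{i\ge0}4^{-i/3}<3$. Since
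also $k=O(\log\log n)$, all these levels together cost $O(n)$.

Within a leaf, all exchanges are between neighbors in $G$. A leaf $B$ that is
a clique costs $n_B$, and these costs add up to at most $n$. The other leaves
cost in total
\[
 \frac1{s_k^2}\cdot O\big(nr^2(s_k/r)^4\big)
 =O\Big(\frac{N_k}{r^2}\Big)=O\Big(\frac{nN_k}{\log n}\Big).
\]

Finally, each of the $O(n^{1/3})$ level-$2$ cells induces a connected graph.
Its value is routed into the cell in $O(1/r)$ hops and then passed along a
spanning tree. This takes $O(n)$ transmissions in all. Adding the three costs
and using \eqref{eq:size} gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:error}}

Assume again the conclusions of Lemma~\ref{lem:geometry}. Let
$W=\max_Bn_B/N_k$ be the largest weight of a leaf. Part~(a) gives
$n_B=O(\log n+N_k)$, and $N_k>1/4$, so $W=O(\log n)$. Conditionally on the
earlier calls, each call succeeds with probability at least $1-\epsilon$. So
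all calls succeed with probability at least $(1-\epsilon)^g$. Suppose they do.

Exchanges form convex combinations, so the value that a cell passes upward has
modulus at most $W$ times the largest $\abs{x_v}$ in that cell (it is $0$ for
an empty cell). The children of a cell are disjoint. Hence the input to every
grid call has norm at most $W\norm{x}$, and by \eqref{eq:success} each final
value of the call is within $\eta=W\epsilon\norm{x}$ of the mean of its input.

Give each level-$j$ cell $C$ the target $a_C=N_j^{-1}\sum_{v\in C}x_v$. The
target of a cell is the mean of its children's targets, and the target of the
unit square is $\xave$. By \eqref{eq:success}, the weighted value of a leaf is
within $\eta$ of its target. Taking a mean does not increase the largest
error, so each further level adds at most $\eta$. Every final estimate is thus
within $k\eta$ of $\xave$, and
\[
 \norm{x_{\mathrm{final}}-\xave\one}\le kW\sqrt n\,\epsilon\norm{x}.
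\]
Since $kW=O(\log n\log\log n)$, the theorem follows. \hfill$\square$

\subsection{Can $k$ be any multiple of $\log\log n$?}
\label{sec:depth}

It cannot, because the second term of \eqref{eq:main} is attained when the
leaves are large and $\epsilon$ is constant. We check this with a
test-function version of the lower bound in~\cite{boyd}. Let $\epsilon\le1/4$
and $s_k\ge r$, and assume the tile populations found in the proof of
Lemma~\ref{lem:geometry}.

In a leaf, let $z$ be the vector of horizontal coordinates, shifted to have
mean zero. The left and right thirds of the leaf each hold $\Omega(N_k)$
nodes, so $\norm{z}^2=\Omega(N_ks_k^2)$. The expected matrix $A$ of one
exchange is an average of orthogonal projections, so it is symmetric with
eigenvalues in $[0,1]$. Also
$\langle z,(I-A)z\rangle=\E(z_u-z_v)^2/2\le r^2/2$. Since
$1-\alpha^\tau\le\tau(1-\alpha)$ for $\alpha\in[0,1]$, after $\tau$ exchanges
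\[
 \E\langle z,z^*\rangle=\langle z,A^\tau z\rangle\ge\norm{z}^2-\tau r^2/2 .
\]
We always have $\norm{z^*}\le\norm{z}$, so for an $\epsilon$-accurate call the
left side is at most $2\epsilon\norm{z}^2\le\norm{z}^2/2$. Hence
$\tau\ge\norm{z}^2/r^2$, and the $s_k^{-2}$ leaves together need
$\Omega(nN_k/\log n)$ transmissions.

Induction in \eqref{eq:round} gives $N_k\ge n^{(2/3)^{k-1}}/64$. For
$k=\lfloor\log\log n\rfloor$ this is at least $e^{\sqrt{\log n}}/64$, and the
cost exceeds $n$ times any fixed power of $\log n$. The second case
of~\cite[Theorem~1]{TR} must therefore be read with a restriction on $k$, such
as the choice made in its proof.

\section{Discussion and Future Work}
\label{sec:future}

Both cases of the theorem of Tsianos and Rabbat follow from one tiling, one
convergence lemma, and the sum of \eqref{eq:level} over the levels. That
inequality also explains why their factor $\log\log n$ disappears. They
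discard a factor $\sqrt{\log n}$ in the hop count and bound each level by
$O(n\log\epsilon^{-1})$. If the factor is kept, the second terms of
\eqref{eq:level} sum to $o(n)$, while the first terms are dominated by a
geometric series.

Like the theorems of~\cite{TR}, ours assume reliable links and a hierarchy
that is already in place. Our passage from the accuracy of one call to a final
accuracy $\delta$ uses a worst-case bound on every call, which replaces
$\log\delta^{-1}$ by $\log(n/\delta)$. We have not tried to remove this loss.
A mean-square analysis with random representatives would be a natural way to
approach it.

\appendices
\section{Extension to every constant $c\ge3$}

In the proofs of the two theorems, only Lemma~\ref{lem:geometry} uses the size
of $c$. We prove it for $c\ge3$ with one change: the groups of an array now
cover the vertex set, and each vertex may lie in up to $K$ of them. The last
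inequality in \eqref{eq:paths} then gains a factor $K^2$, so
Lemma~\ref{lem:gossip} holds with $K^5$ in place of $K^3$. An array is still
connected and has at most $Kbm^2$ vertices, so the rest of both proofs is
unchanged.

\emph{Populations.} We claim that, with high probability, every convex set
$S\subseteq[0,1]^2$ of diameter at most $r$ holds $O(nr^2)$ nodes, and holds
$\Omega(nr^2)$ nodes if its area is at least $0.36r^2$.

Cut the unit square into equal square pixels of side between $\beta r/2$ and
$\beta r$. The boundary of $S$ has length at most $4r$, so the pixels that it
meets have total area $O(\beta r^2)$. Fix a small enough absolute constant
$\beta$. Then $S$ lies in a union of pixels of diameter at most $2r$. If $S$
has area at least $0.36r^2$, it also contains such a union of area at least
$0.35r^2$. There are $O(r^{-2})=o(n)$ unions of diameter at most $2r$. The
population $X$ of any one of them is binomial with mean $\mu\le4nr^2$. We use
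the Chernoff bounds~\cite[Ch.~4]{MU}
\[
 \Pr(X\ge y)\le2^{-y}\quad(y\ge6\mu),\qquad
 \Pr(X\le\gamma\mu)\le e^{-\mu(1-\gamma+\gamma\log\gamma)}\quad(0<\gamma<1).
\]
The first is at most $1/n$ for $y=24nr^2$. The second is at most $1/n$ for
$\gamma=10^{-3}$ and $\mu\ge0.35nr^2\ge1.05\log n$. A union bound proves the
claim. In particular, all degrees are $O(nr^2)$.

\emph{Part (a).} A cell of side $s\le0.6r$ is a clique on $O(nr^2)$ nodes.
Cover any larger cell by $m\times m$ evenly spaced squares of side $0.6r$
lying inside it, with $m=1+\lceil(s-0.6r)/(0.2r)\rceil$. The spacing is at
most $0.2r$, and it is at least $0.1r$ unless $m=2$. So each node lies in
$O(1)$ of the squares. Each square holds $\Theta(nr^2)$ nodes. Two adjacent
squares fit in a $0.6r\times0.8r$ rectangle, whose diagonal is $r$. The
squares therefore give the required groups.

\emph{Part (b).} Every point lies in a square of side $0.6r$ inside $[0,1]^2$,
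so it is within $r$ of a node. Suppose a packet is farther than $r$ from its
destination. Take the points $0.02r$ and $r$ ahead of it on the straight line,
and the disc having the segment between them as a diameter. Any node in this
disc is a neighbor that is at least $0.02r$ closer to the destination.

The axis-parallel rectangle with the same segment as a diagonal (possibly
degenerate) is inscribed in the disc and lies in $[0,1]^2$. The rest of the
disc consists of two pairs of congruent opposite caps. At least one cap of
each pair lies in $[0,1]^2$, because the disc is too small to cross two
opposite sides of the unit square. So the part of the disc in $[0,1]^2$ is
convex and has area at least $\pi(0.49r)^2/2>0.36r^2$. By the claim, it
contains a node. \hfill$\square$

\end{document}
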